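\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\res}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{Communicating an arbitrary function of sources over a connected network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of $m$ sources must deliver a function $f$ of their data to every terminal of a directed acyclic network with unit capacity edges. We ask what rate is guaranteed, with vanishing block error probability and any number of terminals, by the sole assumption that each source has a path to each terminal. For independent uniform binary sources we answer this question for every function, up to an absolute constant. Call a set of sources \emph{cancellative} if, whatever values its members take, flipping any one of them changes the function that remains to be evaluated on the other sources. Let $d(f)$ be the largest size of such a set. Then every connected network has computing capacity at least $1/(4d(f))$, and some connected network has capacity at most $4/d(f)$. The first bound uses a code that does not depend on the topology. The second holds for all codes, and is obtained by superposing copies of the three-source, three-terminal example of Ramamoorthy and Langberg. We give a similar characterization for independent sources over any finite alphabet, with constants that depend on the alphabet size and the smallest symbol probability. For arbitrarily correlated binary sources we show that the rate $\Omega(1/(d(f)\log^2 m))$ is still guaranteed.
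\end{abstract}

\begin{IEEEkeywords}
network coding, function computation, multicast, sum-networks, mergeable summaries.
\end{IEEEkeywords}

\section{Introduction}

This paper studies the multicast of a function over a directed acyclic network. Each of $m$ sources observes a stream of symbols, the links are noiseless and have unit capacity, and every terminal wants the same function $f$ of the source symbols. Following Ramamoorthy and Langberg \cite{RL}, we look for guarantees that hold for all networks meeting a connectivity requirement. We impose the weakest such requirement, one path for each source terminal pair, and call the network \emph{connected} if it holds. Our goal is to determine how the guaranteed rate depends on $f$.

For the sum over a finite field, \cite{RL} shows that connectivity gives unit rate when there are two sources or two terminals, and that it can fail to do so when there are three of each. The failure is caused by overlap. A terminal that hears $X_1+X_2$ on one edge and $X_2+X_3$ on another cannot undo the double counting of $X_2$. The logical OR has no such difficulty: it can be flooded through any connected network at one bit per edge. Yet with a single terminal, one bit per edge is enough for both the OR and the binary sum. Thus some property of $f$ that is invisible in the single terminal problem governs the multicast problem.

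A general function offers no algebraic structure with which to handle overlap. One can forward all the data, at up to $m$ symbols per edge, or build one aggregation tree per terminal, at a cost that grows with the number of terminals. We show that overlap is expensive exactly to the extent that $f$ obeys the cancellation law of a sum on some subset of its arguments.

\subsection{Main Contributions}
Let $\mu$ be the distribution of the sources. Let $\kappa(f,\mu)$ be the least number of bits per edge, per evaluation of $f$, that suffices on every connected network when the block error probability is required to vanish. The number of terminals is unrestricted. The rate guaranteed by connectivity is then $1/\kappa(f,\mu)$. For a function of bits, let $d=d(f)$ be the size of its largest cancellative set (Definition~\ref{def:dim}). We prove the following.
\begin{itemize}
\item[i)] \emph{A characterization for every function of independent uniform bits.}\\
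For such sources (Theorem~\ref{thm:main}),
\[
d/4\;\le\;\kappa(f,\mu)\;\le\;4d .
\]
The upper bound is achieved by one code that works on all connected networks at once. The lower bound allows arbitrary codes designed for the network, and uses at most $(d+1)2^d$ terminals.
\item[ii)] \emph{Few terminals and many paths do not remove the obstruction.}\\
For the same sources, $d+1$ terminals already force $\Omega(d/\log d)$ bits per edge. For large $d$ there is also a network with $d+1$ terminals, and $(1/4-o(1))d$ edge disjoint paths for every source terminal pair, whose capacity is below one (Corollary~\ref{cor:few}).
\item[iii)] \emph{Independent sources over any finite alphabet.}\\
If every symbol has positive probability, then $\kappa(f,\mu)$ equals a maximum total influence, up to factors that depend only on the alphabet size and the smallest symbol probability. An entropic version of this quantity determines $\kappa(f,\mu)$ within a factor $O(\log m)$ on either side, with absolute constants (Theorem~\ref{thm:general}).
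\item[iv)] \emph{Correlated binary sources.}\\
For every joint distribution $\mu$ on $\{0,1\}^m$ (Theorem~\ref{thm:corr}),
\[
\kappa(f,\mu)\le 2d\,\bigl(1+\lceil\log (m/d)\rceil\bigr)^2 .
\]
Hence, for every function of bits, the uniform distribution is the hardest one up to a factor $O(\log^2 m)$.
\end{itemize}
The lower bounds on $\kappa$ apply in particular to zero-error codes. The upper bounds need either a vanishing error probability or variable length messages, and we make no claim about computational efficiency.

Section~\ref{sec:back} reviews earlier work and Section~\ref{sec:model} sets up the model. The code for independent sources is in Section~\ref{sec:code} and the lower bounds are in Section~\ref{sec:converse}. Section~\ref{sec:binary} shows that the two meet for uniform bits. Section~\ref{sec:general} treats other distributions, and Section~\ref{sec:disc} lists open questions.

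\section{Background and Related Work}
\label{sec:back}

When the terminals want all of the independent messages, cut conditions characterize what is possible \cite{ACLY}. This is no longer so for sums. Besides the results recalled above, \cite{RL} proves that two edge disjoint paths per pair suffice for three sources and three terminals. It asks about larger networks, and about the effect of a small probability of error. Solvability with three sources was studied further by Shenvi and Dey \cite{SD} and by Song et al.\ \cite{SCYF}. Rai and Dey \cite{RD} showed that deciding the solvability of a given sum-network is as hard as the multiple unicast problem, which is one reason to seek guarantees for whole classes of networks. Rai, Dey and Shenvi \cite{RDS} showed that a connected sum-network with $m\ge2$ sources and $n\ge2$ terminals has capacity at least $2/\min\{m,n\}$. Tripathy and Ramamoorthy \cite{TR} built sum-networks with any prescribed connectivity and arbitrarily small capacity. Suh, Goela and Gastpar \cite{SGG} studied the multicast of sums over linear deterministic channels. All of these works concern linear functions.

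General functions have mostly been studied with one terminal. Appuswamy et al.\ \cite{AFKZ} and Kowshik and Kumar \cite{KK} solved the zero-error problem on trees. There, each edge describes the function that remains once the upstream sources are fixed. See Guang et al.\ \cite{GYYL} for bounds on other single terminal networks. The same remaining functions are the basic objects of this paper, but they cannot serve as messages, because they cannot be combined when the upstream sets overlap. Other classifications of functions include that of Han and Kobayashi \cite{HK}, continued by Watanabe \cite{Wat}, for sources linked directly to one decoder, and that of Giridhar and Kumar \cite{GK} for symmetric functions in wireless networks. We know of no earlier characterization of the rate guaranteed by connectivity for general functions and many terminals.

Overlap is a familiar problem in sensor networks. Nath et al.\ \cite{NGSA} and Considine et al.\ \cite{CLKB} handle it with duplicate-insensitive summaries, which they design for particular, mostly approximate, aggregates. Our code is of this kind. Our contribution is to construct an exact summary for every function, and to show that for uniform bits no network code does better in the worst case by more than a constant factor.

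Several ideas in the proofs come from earlier work. The building block of Theorem~\ref{thm:converse} is the counter-example of \cite{RL}, for which it was observed in \cite{RDS} that a terminal computing the sum can in fact decode the sources. The network of Theorem~\ref{thm:few} is in the spirit of \cite{TR}, where the bottleneck edges jointly reveal all the sources. Splitting information among coordinates and exchanging parts of two inputs are standard in information complexity \cite{BJKS}. Lemma~\ref{lem:density} is a version, for a selected set of edges, of the one-inclusion graph bound of Haussler, Littlestone and Warmuth \cite{HLW,Hau}. We prove it using the order-shattered sets of Anstee, R\'onyai and Sali \cite{ARS}. Our averaging over random subsets is of the type used by Clarkson \cite{Cla}.

\section{Network coding model}
\label{sec:model}

Logarithms are binary, $h_2$ is the binary entropy function, and $[m]=\{1,\dots,m\}$. We write $A+i$ for $A\cup\{i\}$, $A-i$ for $A\setminus\{i\}$, and $\bar A$ for $[m]\setminus A$. Standard facts about entropy can be found in \cite{CT}.

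A network is a finite directed acyclic multigraph $G$ with $m\ge2$ source nodes $s_1,\dots,s_m$, which have no incoming edges, and a set of terminal nodes. It is connected if
\[
\text{max-flow}(s_i-t)\ge1\quad\text{for all $i$ and all terminals $t$.}
\]
Let $\Sigma$ be an alphabet of size $q\ge2$, and let $f$ be a nonconstant function on $\Sigma^m$ with an arbitrary range. At each time $\tau$ an independent copy $X^\tau$ of a vector $X=(X_1,\dots,X_m)$ with distribution $\mu$ is drawn, and $s_i$ observes $X_i^\tau$. The sources are \emph{independent} if $\mu$ is a product $\mu_1\times\dots\times\mu_m$. They have \emph{full support} if $\mu(x)>0$ for every $x$. We write $\bX_A$ for the block $(X_A^1,\dots,X_A^k)$.

In a $(k,\ell)$ code, each edge carries $\ell$ bits. These are an arbitrary function of $\bX_i$ if the edge leaves $s_i$, and of the messages entering its tail otherwise. The code errs if some terminal fails to output $(f(X^1),\dots,f(X^k))$. The \emph{cost} $c(G)$ is the infimum of all $c$ such that, for every $\epsilon>0$, some code has $\ell\le ck$ and error probability at most $\epsilon$. The computing capacity of $G$, with one bit per edge per use, is $1/c(G)$. We define
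\[
\kappa(f,\mu)=\sup\{c(G): G\text{ is connected}\}.
\]

The \emph{residual} of an assignment $y\in\Sigma^A$ is the function $\res{y}=f(y,\cdot)$ on $\Sigma^{\bar A}$. If $y,y'\in\Sigma^A$ and $u$ assigns values to some indices outside $A$, then
\begin{equation}
\label{eq:ext}
\res{y}=\res{y'}\quad\Longrightarrow\quad\res{y,u}=\res{y',u}.
\end{equation}
For $i\notin A$, call two values $a,b$ of the $i$th source equivalent if $\res{y,a}=\res{y,b}$. The equivalence classes are the \emph{cells of $i$ given $y$}. They depend only on $\res{y}$. By \eqref{eq:ext}, extending $y$ can merge cells but cannot split them.

\begin{definition}
\label{def:dim}
\emph{Cancellation dimension.} Let $\Sigma=\{0,1\}$. A set $B\subseteq[m]$ is cancellative if $\res{y}\ne\res{y'}$ whenever $y,y'\in\{0,1\}^B$ differ in exactly one coordinate. The cancellation dimension $d(f)$ is the largest size of a cancellative set.
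\end{definition}

For instance, the binary sum has $d=m$ and the OR has $d=1$. For independent sources we also use two averaged versions of this notion. For $i\in A$, let $C_i(A)$ be the cell that contains $X_i$, given $X_{A-i}$. Put
\begin{align*}
\eta_i(A)&=\E\log\frac1{\mu_i(C_i(A))}=H\bigl(\res{X_A}\mid X_{A-i}\bigr),\\
\beta_i(A)&=\E\,\mu_i(C_i(A)).
\end{align*}
Thus $1-\beta_i(A)$ is the influence of $i$ on $\res{X_A}$, that is, the probability that resampling $X_i$ changes the residual. Let $\cE(A)=\sum_{i\in A}\eta_i(A)$, and let
\[
\cE^*=\max_{A\subseteq[m]}\cE(A),\qquad
\cI^*=\max_{A\subseteq[m]}\sum_{i\in A}\bigl(1-\beta_i(A)\bigr).
\]

All of our codes come from the following construction.

\begin{definition}
\emph{Mergeable summary.} A mergeable summary for $f$ consists of a finite set $\Omega$ of seeds and, for each $\omega\in\Omega$ and $A\subseteq[m]$, a map $S_A^\omega$ on $\Sigma^A$. For each seed we require the following, for all $x\in\Sigma^m$.
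\begin{itemize}
\item[(a)] $S^\omega_{[m]}(x)$ determines $f(x)$.
\item[(b)] For any sets $A',A''$, which may overlap, $S^\omega_{A'}(x_{A'})$ and $S^\omega_{A''}(x_{A''})$ determine $S^\omega_{A'\cup A''}(x_{A'\cup A''})$.
\end{itemize}
Its \emph{entropy} is $\max_A H(S_A^\omega(X_A)\mid\omega)$, where $\omega$ is uniform on $\Omega$ and independent of $X$.
\end{definition}

\begin{lemma}
\label{lem:summary}
For any $\mu$, the entropy of a mergeable summary is an upper bound on $\kappa(f,\mu)$. The block length and the rule followed by each node can be chosen independently of the network.
\end{lemma}
\begin{IEEEproof}
Let $c$ exceed the entropy of the summary, and let $\epsilon>0$. Take $k$ to be a multiple of $|\Omega|$, and assign the seeds cyclically to the times $1,\dots,k$. Let $\mathbf S_A$ be the sequence of the $k$ summaries of $\bX_A$. When grouped into runs of length $|\Omega|$, this sequence is i.i.d., with entropy less than $c|\Omega|$ per run. By the source coding theorem, for large $k$ each $A$ has a list of at most $2^{\lfloor ck\rfloor-m}$ sequences that contains $\mathbf S_A$ with probability at least $1-2^{-m}\epsilon$.

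The \emph{source label} of a node is the set $A$ of sources from which it can be reached. Each node sends on all outgoing edges its label, using $m$ bits, and the position of $\mathbf S_A$ in the list for $A$. A source computes these from its data. Any other node takes the union of the incoming labels and applies (b). With probability at least $1-\epsilon$, all $2^m$ sequences are in their lists. In that event every node obtains the correct sequence, by induction along a topological order. Every terminal has label $[m]$, so it decodes by (a).
\end{IEEEproof}

\section{Networks with independent sources}
\label{sec:code}

The greedy encoding of \cite{RL} has each node report on all the sources upstream of it. We keep this principle, and make the reports compatible by comparing the data with a reference string that is known to all nodes. A source is dropped from the report once its value can be replaced by the reference value.

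\begin{definition}
\emph{Reference encoding.} Fix $z\in\Sigma^m$, a set $A$ and data $x_A$. Given $F\subseteq A$, call $i\in A\setminus F$ \emph{addable} if $x_i$ and $z_i$ lie in the same cell of $i$ given $z_F$. Call $F$ \emph{closed} if no index is addable. Starting from the empty set, add addable indices one at a time until a closed set $F_A$ is reached. The summary $S_A^z(x_A)$ consists of $F_A$ and, for each $i\in A\setminus F_A$, the cell of $x_i$ given $z_{F_A}$.
\end{definition}

If $F$ is contained in a closed set $F'$, then so is every index addable to $F$. Indeed, cells only merge as $F$ grows, so such an index outside $F'$ would be addable to $F'$. It follows that $F_A$ is the smallest closed set, and does not depend on the order of the additions. Note also that $F_A$ contains every $i\in A$ with $x_i=z_i$.

For binary sources $x_i=1-z_i$ on $A\setminus F_A$, so the summary is just the set $F_A$. As an example, let $f$ indicate whether at least $r$ sources equal $1$. As soon as $x$ and $z$ share $r$ ones in $A$, we have $F_A=A$, and the summary does not reveal where those ones are.

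\begin{theorem}
\label{thm:code}
Reference encoding, with seed $z\in\Sigma^m$, is a mergeable summary. For independent sources its entropy is at most $q\,\cE^*$. In particular, $\kappa(f,\mu)\le q\,\cE^*$ for such sources.
\end{theorem}

We use two claims. In both, $z$ is fixed.

\begin{claim}
\label{claim:res}
The summary $S_A^z(x_A)$ determines $\res{x_A}$.
\end{claim}
\begin{IEEEproof}
The equality $\res{x_F}=\res{z_F}$ holds throughout the construction of $F_A$, since for an addable $i$ it gives
\[
\res{x_F,x_i}=\res{z_F,x_i}=\res{z_F,z_i}.
\]
Hence $\res{x_A}=\res{z_{F_A},x_{A\setminus F_A}}$. By \eqref{eq:ext}, each remaining $x_i$ can in turn be replaced by any member of its reported cell without changing this residual.
\end{IEEEproof}

\begin{claim}
\label{claim:grow}
Let $F_0\subseteq F_A$. Then $S_A^z(x_A)$ can be computed from $F_0$ and the cells of $x_i$ given $z_{F_0}$, for $i\in A\setminus F_0$.
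\end{claim}
\begin{IEEEproof}
If $F\supseteq F_0$ and $i\in A\setminus F$, the cell of $x_i$ given $z_F$ is the unique one that contains its cell given $z_{F_0}$. So we can carry out the additions starting from $F_0$. They never leave the closed set $F_A$, and they end in a closed set, which must be $F_A$. The final cells are known for the same reason.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:code}]
Property (a) is Claim~\ref{claim:res} with $A=[m]$. For (b), let $A=A'\cup A''$. An index of $A'$ that is addable to $F_A\cap A'$ would be addable to $F_A$. So $F_A\cap A'$ is closed within $A'$, and it contains $F_{A'}$. The same holds for $A''$, and thus $F_0=F_{A'}\cup F_{A''}$ is a subset of $F_A$. For each $i\in A\setminus F_0$, one of the two summaries reports the cell of $x_i$ given a part of $z_{F_0}$, and this determines its cell given $z_{F_0}$. Claim~\ref{claim:grow} now gives (b).

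We turn to the entropy. Fix $z$ and $A$, and write $S=S_A^z(X_A)$. By the chain rule and the independence of the sources,
\begin{align}
H(S)&=\sum_{i\in A}I\bigl(S;X_i\mid X_j,\ j\in A,\ j<i\bigr)\notag\\
&\le\sum_{i\in A}I(S;X_i\mid X_{A-i})
=\sum_{i\in A}H(S\mid X_{A-i}).\label{eq:han}
\end{align}
Let $T=\{j\in A:X_j=z_j\}$, and apply Claim~\ref{claim:grow} with $F_0=T-i$. On this set $z$ agrees with $X$. So once $X_{A-i}$ is known, $S$ is a function of the cell of $X_i$ given $X_{T-i}$. The $i$th term of \eqref{eq:han} is therefore at most the expected entropy, under $\mu_i$, of the partition into the cells of $i$ given $X_{T-i}$.

Now let $z$ be uniform. Then $T$ is independent of $X$, and contains each element of $A$ independently with probability $1/q$. The average of the $i$th term is thus at most $\E\,\eta_i(T+i)$. The event $i\in T$ is independent of the set $T+i$, so
\[
H(S\mid z)\le\sum_{i\in A}\E\,\eta_i(T+i)
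=q\,\E\sum_{i\in T}\eta_i(T)\le q\,\cE^*.
\]
The bound on $\kappa$ follows from Lemma~\ref{lem:summary}.
\end{IEEEproof}

\section{Insufficiency of connectivity at higher rates}
\label{sec:converse}

Throughout this section the sources are independent and have full support.

Let $B\subseteq[m]$ be nonempty. The network $G_B$ has one \emph{bottleneck} edge $(u_A\to v_A)$ for each nonempty $A\subseteq B$, with an edge $(s_j\to u_A)$ for every $j\in A$. It has a terminal $t_{A,A'}$ whenever
\[
A=A',\quad\text{or}\quad A\cup A'=B\ \text{ and }\ |A\cap A'|=1 .
\]
This terminal has incoming edges from $v_A$, from $v_{A'}$, and from every source outside $A\cup A'$. Hence $G_B$ is connected. In the second case, the terminals $t_{A,A}$, $t_{A',A'}$ and $t_{A,A'}$ are arranged as in the counter-example of \cite{RL}, with the two outer sources replaced by groups of sources.

\begin{theorem}
\label{thm:converse}
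For independent sources with full support, the network $G_B$, which has at most $(|B|+1)2^{|B|}$ terminals, satisfies
\[
c(G_B)\ \ge\ \frac14\sum_{i\in B}\log\frac1{\beta_i(B)} .
\]
\end{theorem}

We first show that a terminal which computes $f$ can also estimate a residual. Say that a random variable $W$ \emph{$\delta$-determines} $A$ if there are functions $\phi_1,\dots,\phi_k$ with
\[
\frac1k\sum_{\tau=1}^k\Pr\bigl[\phi_\tau(W)\ne\res{X_A^\tau}\bigr]\le\delta .
\]

\begin{lemma}
\label{lem:decode}
Consider a code with error probability at most $\epsilon$. Suppose that $W$ is a function of $\bX_A$, and that the input of some terminal is a function of $(W,\bX_{\bar A})$. Then $W$ $\delta$-determines $A$, where $\delta$ depends only on $\epsilon$ and $\mu$, and $\delta\to0$ as $\epsilon\to0$.
\end{lemma}
\begin{IEEEproof}
Draw $r=\lceil\epsilon^{-1/2}\rceil$ fresh independent copies of $\bX_{\bar A}$, and run the decoder of the terminal on $W$ together with each of them. Since the sources are independent, each run has the correct input distribution. So all the runs are correct with probability at least $1-r\epsilon$.

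Let $\gamma=\min_x\mu(x)>0$. At a given time $\tau$, the $r$ copies exhibit every element of $\Sigma^{\bar A}$, except with probability at most $q^m(1-\gamma)^r$. When both events hold, the outputs at time $\tau$ list all the values of $\res{X_A^\tau}$. Hence $\delta=r\epsilon+q^m(1-\gamma)^r$ bounds the average error. Fixing the best values of the copies makes the estimates deterministic.
\end{IEEEproof}

The next lemma extends the counter-example of \cite{RL} to all functions. It says that two messages which overlap in a source must individually carry information about that source.

\begin{lemma}
\label{lem:overlap}
Let $P$, $\{i\}$ and $Q$ be disjoint sets with union $B$. Let $Y$ be a function of $\bX_{P+i}$ and let $Y'$ be a function of $\bX_{Q+i}$. Suppose that $(Y,Y')$ $\delta$-determines each of $P+i$, $Q+i$ and $B$, where $\delta\le1/12$. Then
\[
\frac{I(\bX_i;Y)+I(\bX_i;Y')}{k}\ge(1-6\delta)\log\frac1{\beta_i(B)}-h_2(6\delta).
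\]
\end{lemma}
\begin{IEEEproof}
Write $U=\bX_P$, $O=\bX_i$ and $V=\bX_Q$. Given $O$, the messages $Y$ and $Y'$ are independent, so
\begin{equation}
\label{eq:sub}
I(O;Y,Y')\le I(O;Y)+I(O;Y').
\end{equation}
Let $(\tilde U,\tilde O,\tilde V)$ be a conditionally independent copy of $(U,O,V)$ given $(Y,Y')$. It has the same distribution as $(U,O,V)$ and produces the same two messages. In particular, $Y$ is a function of $(\tilde U,\tilde O)$, while $Y'$ is a function of $(O,V)$. Therefore
\begin{align*}
I(\tilde U,\tilde O;O,V)={}&I(Y;O,V)+I(\tilde U,\tilde O;Y'\mid Y)\\
&+I(\tilde U,\tilde O;O,V\mid Y,Y').
\end{align*}
The last term is zero by construction. The first equals $I(Y;O)$, because $V$ is independent of $(Y,O)$. The second equals $I(U,O;Y'\mid Y)$. This in turn equals $I(O;Y'\mid Y)$, because $(U,Y)$ and $Y'$ are independent given $O$. Thus
\begin{equation}
\label{eq:copy}
I(\tilde U,\tilde O;O,V)=I(O;Y,Y').
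\end{equation}

Let $\nu$ be the distribution of $(\tilde U^\tau,\tilde O^\tau,O^\tau,V^\tau)$ at a uniformly random time $\tau$, and let $\pi$ be the product of its four marginals. Each of the sequences $(\tilde U,\tilde O)$ and $(O,V)$ is i.i.d.\ in time and has two independent components. Using subadditivity of entropy and then convexity of relative entropy,
\begin{align}
I(\tilde U,\tilde O;O,V)&\ge\sum_{\tau}I(\tilde U^\tau,\tilde O^\tau;O^\tau,V^\tau)\notag\\
&\ge k\,D(\nu\,\|\,\pi).\label{eq:single}
\end{align}

At the random time $\tau$, all three estimates are correct for both copies with probability at least $1-6\delta$. In that case, omitting $\tau$ from the notation,
\begin{gather*}
\res{U,O}=\res{\tilde U,\tilde O},\qquad \res{O,V}=\res{\tilde O,\tilde V},\\
\res{U,O,V}=\res{\tilde U,\tilde O,\tilde V}.
\end{gather*}
Together with \eqref{eq:ext}, these give
\[
\res{\tilde U,\tilde O,V}=\res{U,O,V}=\res{\tilde U,\tilde O,\tilde V}=\res{\tilde U,O,V}.
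\]
So the event $\res{\tilde U,\tilde O,V}=\res{\tilde U,O,V}$ has probability $a\ge1-6\delta\ge1/2$ under $\nu$. Under $\pi$ its probability is $\beta_i(B)$, by definition. By data processing,
\[
D(\nu\,\|\,\pi)\ge a\log\frac1{\beta_i(B)}-h_2(a).
\]
Combining this with \eqref{eq:sub}, \eqref{eq:copy} and \eqref{eq:single} proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
Take a $(k,\ell)$ code with error probability at most $\epsilon$. Let $b=|B|$, and let $Y_A$ be the message on $(u_A\to v_A)$. Independence gives $\sum_{i\in A}I(\bX_i;Y_A)\le H(Y_A)\le\ell$. Summing over $A$,
\begin{equation}
\label{eq:total}
\sum_{i\in B}\ \sum_{P\subseteq B-i}I(\bX_i;Y_{P+i})\le2^b\ell .
\end{equation}
Fix $i$ and $P$, and let $Q=(B-i)\setminus P$. Apply Lemma~\ref{lem:decode} to the three terminals associated with $P+i$ and $Q+i$. For small $\epsilon$ it shows that $Y_{P+i}$ and $Y_{Q+i}$ satisfy the hypothesis of Lemma~\ref{lem:overlap}.

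The map $P\mapsto Q$ permutes the $2^{b-1}$ subsets of $B-i$. Hence the inner sum in \eqref{eq:total} is at least
\[
2^{b-2}k\Bigl((1-6\delta)\log\frac1{\beta_i(B)}-h_2(6\delta)\Bigr).
\]
Divide \eqref{eq:total} by $2^bk$ and let $\epsilon\to0$.
\end{IEEEproof}

\subsection{Networks with few terminals}

A different network gives a lower bound with only $|B|+1$ terminals, and it can be given higher connectivity.

\begin{theorem}
\label{thm:few}
Let the sources be independent with full support, let $B\subseteq[m]$ be nonempty, and let $1\le\lambda\le n$ be integers. Suppose that $\{0,1\}^n$ contains $|B|$ words with pairwise Hamming distance at least $\lambda$. Then there is a network $G$ with $|B|+1$ terminals, and $\lambda$ edge disjoint paths for each source terminal pair, such that $c(G)\ge\cE(B)/(2n)$.
\end{theorem}
\begin{IEEEproof}
Denote the words by $w_i$, $i\in B$. For each position $r\in[n]$ and each bit $a$, create a bottleneck edge fed by the sources $j\in B$ with $w_j(r)=a$. Terminal $t_0$ hears all $2n$ bottlenecks, and has $\lambda$ direct edges from each source outside $B$. For $i\in B$, terminal $t_i$ hears the $n$ bottlenecks that $s_i$ does not feed, and has $\lambda$ direct edges from each source outside $B-i$. A source $j\in B-i$ reaches $t_i$ through one bottleneck for each position in which $w_i$ and $w_j$ differ, and each source in $B$ reaches $t_0$ through $n$ bottlenecks. This gives the required paths.

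Let $W$ be the collection of all bottleneck messages in a $(k,\ell)$ code with error probability at most $\epsilon$. By Lemma~\ref{lem:decode}, $W$ $\delta$-determines $B$ and each $B-i$. The residuals $\res{X_{B-i}}$ and $\res{X_B}$ determine the cell $C_i=C_i(B)$, as a subset of $\Sigma$. So for small $\epsilon$, Fano's inequality and concavity give
\[
\frac1k\sum_\tau H(C_i^\tau\mid W)\le\delta':=h_2(2\delta)+2\delta q .
\]
Given $C_i$, the distribution of $X_i$ is supported on $C_i$, and so its relative entropy with respect to $\mu_i$ is at least $\log(1/\mu_i(C_i))$. Thus $I(X_i;C_i)\ge\eta_i(B)$. Since the variables $X_i^\tau$ are independent,
\begin{align*}
2n\ell&\ge\sum_{i\in B}\sum_\tau I(X_i^\tau;W)\\
&\ge\sum_{i\in B}\sum_\tau\bigl(I(X_i^\tau;C_i^\tau)-H(C_i^\tau\mid W)\bigr)\\
&\ge k\bigl(\cE(B)-|B|\delta'\bigr).
\end{align*}
Letting $\epsilon\to0$ completes the proof.
\end{IEEEproof}

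\section{Case of uniform binary sources}
\label{sec:binary}

We now come to the main result.

\begin{theorem}
\label{thm:main}
Let $f$ be a nonconstant function on $\{0,1\}^m$, and let $\mu$ be the uniform distribution. Then
\[
d(f)/4\ \le\ \kappa(f,\mu)\ \le\ 4\,d(f).
\]
The upper bound is achieved by reference encoding, which does not depend on the network.
\end{theorem}

The lower bound will be immediate from Theorem~\ref{thm:converse}. For the upper bound we must pass from the average $\cE^*$ to a set on which cancellation holds for \emph{every} assignment. This is done by a counting argument on the cube.

\subsection{Counting sensitive pairs}

Call $\{y,y'\}\subseteq\{0,1\}^A$ a \emph{sensitive pair} in direction $i$ if $y$ and $y'$ differ only in coordinate $i$ and $\res{y}\ne\res{y'}$.

\begin{lemma}
\label{lem:density}
For every $A\subseteq[m]$ and every probability distribution $\nu$ on $\{0,1\}^A$,
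\[
\sum_{\text{sensitive }\{y,y'\}}\min\{\nu(y),\nu(y')\}\ \le\ d(f).
\]
\end{lemma}
\begin{IEEEproof}
It suffices to show that every $U\subseteq\{0,1\}^A$ contains at most $d(f)|U|$ sensitive pairs. The lemma then follows by taking $U=\{y:\nu(y)>t\}$ and integrating over $t\in[0,1]$.

Define a family $\cD(U)$ of subsets of $A$ recursively, as in \cite{ARS}. If $A=\emptyset$, let $\cD(U)$ be $\{\emptyset\}$ when $U$ is nonempty, and empty otherwise. If $A\ne\emptyset$, let $j=\max A$, and let $U_0,U_1\subseteq\{0,1\}^{A-j}$ be the two slices of $U$ along coordinate $j$. Put
\[
\cD(U)=\cD(U_0\cup U_1)\ \cup\ \{D+j:D\in\cD(U_0\cap U_1)\}.
\]
The following properties hold by induction on $|A|$.
\begin{enumerate}
\item $|\cD(U)|=|U|$. This uses $|U_0\cup U_1|+|U_0\cap U_1|=|U|$.
\item If $U'\subseteq U$, then $\cD(U')\subseteq\cD(U)$.
\item If $D\in\cD(U)$, then every element of $\{0,1\}^D$ extends to an element of $U$. Indeed, a member of $U_0\cup U_1$ extends with some value in coordinate $j$, and a member of $U_0\cap U_1$ extends with both.
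\item If $U$ is invariant under flipping coordinate $i$, then exactly half of the sets in $\cD(U)$ contain $i$. For $i=j$ this holds because $U_0=U_1$. For $i\ne j$, both $U_0\cup U_1$ and $U_0\cap U_1$ inherit the invariance.
\end{enumerate}

Let $U^i$ be the union of the sensitive pairs in direction $i$ that are contained in $U$. By 1) and 4), the number of these pairs equals the number of sets $D\in\cD(U^i)$ with $i\in D$. By 2), the total number of sensitive pairs in $U$ is therefore
\[
\sum_{D\in\cD(U)}|B_D|,\quad\text{where } B_D=\{i\in D:D\in\cD(U^i)\}.
\]

Each $B_D$ is cancellative. To see this, take $i\in B_D$ and $y\in\{0,1\}^{B_D}$. By 3), $y$ extends to some $w\in U^i$. Flipping coordinate $i$ changes $\res{w}$, and so by \eqref{eq:ext} it changes $\res{y}$. Hence $|B_D|\le d(f)$, and by 1) the sum has $|U|$ terms.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
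Let $B$ be a cancellative set of size $d(f)$. Every cell $C_i(B)$ is a single point, so $\beta_i(B)=1/2$. Theorem~\ref{thm:converse} gives $\kappa\ge d(f)/4$.

For any $A$, the quantity $\eta_i(A)$ is the probability that $X_A$ belongs to a sensitive pair in direction $i$. So $\cE(A)$ is $2\cdot2^{-|A|}$ times the number of sensitive pairs in $\{0,1\}^A$. Lemma~\ref{lem:density} with $\nu$ uniform gives $\cE^*\le2d(f)$. Theorem~\ref{thm:code} with $q=2$ gives $\kappa\le4d(f)$.
\end{IEEEproof}

\subsection{Consequences}

For uniform bits, a family of functions can thus be communicated over all connected networks at a rate bounded away from zero if and only if its cancellation dimension is bounded. Moreover, knowing the topology improves the worst-case rate by a factor of at most $16$.

\begin{corollary}
\label{cor:few}
Let the sources be independent uniform bits, and let $d=d(f)\ge2$. Some connected network with $d+1$ terminals has cost at least $d/(2\lceil\log d\rceil)$. For large $d$, some network with $d+1$ terminals and $d/4-O(\sqrt{d\log d})$ edge disjoint paths for each source terminal pair has capacity less than one.
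\end{corollary}
\begin{IEEEproof}
A largest cancellative set $B$ has $\cE(B)=d$. For the first statement, use Theorem~\ref{thm:few} with $n=\lceil\log d\rceil$ and $\lambda=1$. For the second, let $n=\lfloor(d-1)/2\rfloor$, so that $d/(2n)>1$, and choose $d$ words at random. By Hoeffding's inequality, two given words are at distance less than $n/2-\sqrt{n\ln d}$ with probability at most $d^{-2}$. So for some choice no pair is that close.
\end{IEEEproof}

The dimension is often easy to evaluate.

\emph{Symmetric functions.} Suppose that $f$ depends only on the Hamming weight, and let $\rho$ be the largest number of consecutive weights on which it is constant. On a set of size $b$, assignments of weights $w$ and $w+1$ have the same residual exactly when $f$ is constant on the weights $w,\dots,w+m-b+1$. Hence the set is cancellative exactly when $\rho\le m-b+1$, and
\[
d(f)=m+1-\rho .
\]
For uniform bits, deciding whether at least $r$ sources equal $1$ therefore costs $\Theta(\min\{r,m+1-r\})$ bits per edge. For the majority function, forwarding all the data is optimal up to a constant, although $\log(m+1)$ bits suffice with one terminal \cite{AFKZ}.

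\emph{Rank functions.} Let $f(x)$ be the rank of $\{i:x_i=1\}$ in a matroid on $[m]$. An independent set is cancellative, as one sees by setting the other sources to $0$. A set containing a circuit is not, since an element of the circuit has no effect once the rest of the circuit is present. So $d(f)$ is the rank of the matroid. For example, let the $\binom v2$ sources be the edge indicators of a uniformly random graph on $v$ vertices. Then communicating its number of components costs $\Theta(v)$ bits per edge.

\emph{The first active source.} Let $f(x)$ be the least $i$ with $x_i=1$, or $0$ if there is none. If $i<j$ and $x_i=1$, then $x_j$ has no effect. So $d(f)=1$.

\section{Case of general source distributions}
\label{sec:general}

Reference encoding loses a factor $q$, and its analysis uses independence. A second summary avoids both limitations, at the price of logarithmic factors.

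\begin{definition}
\emph{Layered encoding.} The seed assigns an integer \emph{level} to each source. For each $i\in A$, the summary of $x_A$ reports the cell of $x_i$ given the values of all sources in $A$ whose level is lower than that of $i$.
\end{definition}

\begin{claim}
\label{claim:layer}
Let $R$ be the set of indices in $A$ with level less than $l$. The cells reported for $R$ determine $\res{x_R}$. Moreover, layered encoding is a mergeable summary.
\end{claim}
\begin{IEEEproof}
Choose any $y_i$ from each reported cell. We show that $\res{y_R}=\res{x_R}$, by induction on $l$. Let $N$ be the set of indices in $A$ of level $l$. Changing one coordinate of $N$ at a time and using \eqref{eq:ext}, we get $\res{x_R,x_N}=\res{x_R,y_N}$. By the induction hypothesis this equals $\res{y_R,y_N}$. This proves the first statement, and with it property (a).

For (b), let $A=A'\cup A''$, and compute the summary of $A$ level by level. When the cells for $R$ are known, so is $\res{x_R}$, and so is the partition into cells given $x_R$ for each $i\in N$. One of the two given summaries reports the cell of $x_i$ given a part of $x_R$. This identifies the cell given $x_R$ that contains $x_i$.
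\end{IEEEproof}

\subsection{Independent sources}

\begin{theorem}
\label{thm:general}
Let the sources be independent over an alphabet of size $q$, and let every symbol have probability at least $p>0$ at every source. Then
\begin{gather}
\cI^*/4\ \le\ \kappa(f,\mu)\ \le\ 2q\log(1/p)\,\cI^*,\label{eq:inf}\\
\frac{\cE^*}{2\lceil\log m\rceil}\ \le\ \kappa(f,\mu)\ \le\ \min\{q,\,1+\ln m\}\,\cE^*.\label{eq:ent}
\end{gather}
\end{theorem}
\begin{IEEEproof}
The lower bound in \eqref{eq:inf} follows from Theorem~\ref{thm:converse} and the inequality $\log(1/\beta)\ge1-\beta$. Since $p\le1/2$, convexity gives $\log(1/t)\le2(1-t)\log(1/p)$ for $t\in[p,1]$. Hence $\cE^*\le2\log(1/p)\,\cI^*$, and Theorem~\ref{thm:code} gives the upper bound.

The lower bound in \eqref{eq:ent} is Theorem~\ref{thm:few} with $n=\lceil\log m\rceil$ and $\lambda=1$. In view of Theorem~\ref{thm:code}, it remains to prove that $\kappa\le(1+\ln m)\cE^*$.

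Use layered encoding, with the levels given by a uniformly random permutation of $[m]$. Let $R_a$ consist of the first $a$ elements of $A$, and let $i$ be the last of them. The earlier cells determine the partition for $i$, by Claim~\ref{claim:layer}, and $X_i$ is independent of them. So for a fixed seed, the cell of $X_i$ has conditional entropy $\eta_i(R_a)$ given the earlier cells. Given $R_a$, the index $i$ is uniform in $R_a$. By the chain rule, the entropy of the summary of $A$ given the seed is
\[
\sum_{a=1}^{|A|}\frac{\E\,\cE(R_a)}{a}\le(1+\ln m)\,\cE^*.
\]
Lemma~\ref{lem:summary} completes the proof.
\end{IEEEproof}

\begin{remark}
The logarithm in the lower bound of \eqref{eq:ent} is necessary. For the OR of bits that equal $1$ with probability $1/m$, we have $\kappa\le1$, while $\cE^*\ge m(1-1/m)^{m-1}h_2(1/m)\ge(\log m)/e$.
\end{remark}

\subsection{Correlated sources}

\begin{theorem}
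\label{thm:corr}
Let $f$ be a nonconstant function on $\{0,1\}^m$, let $d=d(f)$, and let $L=\lceil\log(m/d)\rceil$. For every distribution $\mu$ on $\{0,1\}^m$,
\[
\kappa(f,\mu)\le2d\,(L+1)^2 .
\]
\end{theorem}
\begin{IEEEproof}
Use layered encoding with independent random levels. Level $0$ has probability $2^{-L}$, and level $l$ has probability $2^{l-1-L}$ for $1\le l\le L$. These levels can be generated from a uniform finite seed. Each level above $0$ is at most twice as likely as the one below it.

Fix $A$. Call $i\in A$ \emph{reported} if its cell in the summary is $\{X_i\}$ and not $\{0,1\}$. Whether $i$ is reported is determined by the seed and the cells at lower levels. We will guess each reported value from the same information. The summary is then determined, level by level, by the seed and the set $M$ of reported indices that are guessed wrongly. At level $0$ we always guess $0$. The expected number of mistakes there is at most $m2^{-L}\le d$.

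Now let $0\le l<L$. We define the guesses at level $l+1$. Let $R$ be the set of indices in $A$ with level less than $l$, and condition on $R$ and on the levels and cells of its members. This fixes the residual $g=\res{X_R}$. It also fixes the set $V\subseteq A\setminus R$ of those indices on which $g$ depends. Under this conditioning $X$ has some distribution $\nu$, and the levels of the indices in $V$ are i.i.d.\ and independent of $X$. Let $a$ and $a'$ be their probabilities of being $l$ and $l+1$, so that $a'\le2a$.

Let $W$ be the set of indices in $V$ of level $l$. These are exactly the reported indices of level $l$, so $X_W$ is known. An index $i$ of level $l+1$ is reported if and only if $i\in V$ and the two extensions of $X_W$ to $W+i$ form a sensitive pair for $g$. In that case we guess the extension that is more likely under $\nu$. For given $W$ and $i\in V\setminus W$ of level $l+1$, the probability of a mistake at $i$ is
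\[
e_i(W+i)=\sum_{\{y,y'\}}\min\{\nu(y),\nu(y')\}.
\]
Here the sum is over the sensitive pairs for $g$ in $\{0,1\}^{W+i}$ in direction $i$, and $\nu$ also denotes the marginal on $W+i$.

A set that is cancellative for $g$ is cancellative for $f$. So Lemma~\ref{lem:density}, applied to $g$, gives $\sum_{i\in W'}e_i(W')\le d$ for every $W'\subseteq V$. The set $W+i$ is independent of the level of $i$. Hence the expected number of mistakes at level $l+1$ is
\begin{align*}
\sum_{i\in V}a'\,\E\,e_i(W+i)&\le2\sum_{i\in V}a\,\E\,e_i(W+i)\\
&=2\,\E\sum_{i\in W}e_i(W)\le2d .
\end{align*}
Removing the conditioning and adding over the levels, we get $\E|M|\le d(2L+1)$.

Finally, let $\theta=2^{-L}\le d/m$. The weights $\theta^{|J|}/(1+\theta)^m$ form a probability distribution on the subsets $J$ of $[m]$. Comparing the distribution of $M$ with it gives
\begin{align*}
H(M)&\le L\,\E|M|+m\log(1+\theta)\\
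&\le dL(2L+1)+d\log e\ \le\ 2d(L+1)^2 .
\end{align*}
This bounds the entropy of the summary, and Lemma~\ref{lem:summary} applies.
\end{IEEEproof}

\begin{remark}
At least one logarithmic factor is needed in Theorem~\ref{thm:corr}. Let $f$ return the first active source, so that $d=1$, and let $X$ be a uniformly random unit vector. Then $f(X)$ has entropy $\log m$, which is a lower bound on the cost whenever some terminal has only one incoming edge.
\end{remark}

\section{Discussion and Future Work}
\label{sec:disc}

For independent uniform bits and vanishing error probability, we have determined the rate that connectivity guarantees for every function, up to an absolute constant. It is the reciprocal of the size of the largest set of sources on which the function cancels as a sum does. In this sense the example of \cite{RL} describes the only obstruction: superposed copies of it are as hard as any connected network, within a factor of $16$.

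The codes also apply to networks with directed cycles, if the load of an edge is taken to be the total number of bits it carries for a block. Treat the strongly connected components in topological order. Within each one, merge the summaries along a tree directed into a root, and return the result along a tree directed out of it. No edge is used more than twice, so our upper bounds on the cost at most double.

We leave the following questions open.
\begin{itemize}
\item The summaries are exact, and errors arise only when they are compressed to a fixed length. With prefix codes, our upper bounds hold with zero error for the expected message length. They cannot all hold for zero-error codes of fixed length, since the first active source then needs $\log(m+1)$ bits although $d=1$. Is the cost in that model at most a polynomial in $d(f)$ and $\log m$?
\item For uniform bits, Corollary~\ref{cor:few} shows that $d(f)+1$ terminals are nearly as demanding as any number. How does the worst-case cost grow as the number of terminals increases from $1$ to $d(f)$?
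\item Corollary~\ref{cor:few} also shows that $\Omega(d(f))$ edge disjoint paths per pair are needed to guarantee unit rate. Theorem~\ref{thm:main} shows that one path per pair is enough if its edges have capacity greater than $4d(f)$. We have not shown that $O(d(f))$ arbitrary edge disjoint paths of unit capacity are enough. For which functions is this so?
\item Can the factor $q$ in Theorem~\ref{thm:code} be replaced by an absolute constant, and can the second logarithm in Theorem~\ref{thm:corr} be removed?
\end{itemize}

\end{document}
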